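# Full Prior, Little Leakage: Exact KKT Points of Two-Layer ReLU Networks Hide Their Training Data at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction attacks recover training samples from the KKT conditions that a trained network satisfies. These conditions are known to have many spurious solutions, but this does not rule out a better attack or a better-informed attacker. We prove a guarantee against all attacks.

Consider a two-layer ReLU network of any width, trained on $n$ samples in $\mathbb R^d$ to any KKT point of the maximum-margin problem, or of a hinge-type loss with weight decay. Remove its linearly dependent neurons, a step that preserves the KKT conditions and the objective value. The attacker receives the exact real-valued weights, knows the data distribution, and has unlimited computation. Suppose that the weights have bounded norm, the inputs have a bounded density, and the required margins are spread out relative to the input norms. Then every membership test has advantage $\tilde O(\sqrt d\,n^{-1/6})$, and at most $\tilde O(dn^{2/3})$ samples can be reconstructed. This holds even when almost every sample has a nonzero multiplier, because the samples mask one another.

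The spread condition can be enforced by public random margins, which reproduce the logistic loss in expectation. It cannot be dropped: with a common margin, there are local maximum-margin solutions from which one matrix inversion recovers $\Omega(n/\log n)$ samples exactly.

## 1 Introduction

The weights of a neural network can reveal the data on which it was trained. Haim et al. [15] reconstructed training images by inverting the KKT conditions that describe the implicit bias of gradient flow [17, 21], and Buzaglo et al. [8] extended the attack to weight decay. Later theory indicates that width helps the attacker: in kernel and random feature models, sufficiently many parameters make reconstruction possible [16, 20, 29].

Refael, Smorodinsky, Lindenbaum and Safran [23] argued that implicit bias may also protect the data. By merging and splitting samples, they built many datasets that satisfy the same KKT equations, and they suggested hiding the data domain with a secret shift. They also noted that their results do not preclude reconstruction, since an attacker might learn the missing prior, and they left provable security open.

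The gap is substantial. An equation may have infinitely many solutions and only one plausible solution. A nonconvex problem has many KKT points, and the optimizer's choice among them may itself reveal the data. Counting parameters does not help either, because the width is unbounded and one real number can encode a whole dataset. This leads to the following question:

> *Can the exact weights of an arbitrarily wide KKT point be safe against an attacker who already has the correct prior?*

We show that they can, and we identify a condition under which they are. After describing our contribution and related work, we fix notation in Section 2. Section 3 presents the guarantee and a defense based on it, Section 4 gives lower bounds, and Section 5 discusses limitations. The proofs are in the appendices.

**Our contribution.**

- In Subsections 3.1 and 3.2, we bound the success of every membership and reconstruction attack on a pruned KKT point (Theorem 3). The bound does not depend on the width, the optimizer, or the initialization. Its core is a masking theorem for samples that enter the KKT equations with nonzero multipliers (Theorem 4). To our knowledge, this is the first width-independent guarantee against all attacks on the exact weights of such networks.

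- In Subsection 3.3, we apply the bound to weight decay, where no norm assumption is needed. We also obtain a provably secure defense for the architecture of [23] that uses no secret randomness (Corollary 6 and Proposition 7).

- In Section 4, we show that the guarantee fails without the spread condition, and that its reconstruction exponent is optimal (Theorem 8).

### Additional related work

**Attacks and non-identifiability.** Smorodinsky et al. [26] prove attacks on KKT points for univariate and for nearly orthogonal data. Shen et al. [25] prove identifiability for polynomial activations under a rank condition.

The closest results on the side of privacy are those of Tansley and Cartis [28] and Habani et al. [14]. The former treat analytic activations with weight decay. If there are few distinct neurons and a Jacobian has full rank, they obtain a manifold of datasets with the same stationary point. The latter prove first-order non-identifiability for the $\ell_\infty$ bias of Adam. Like [23], these results describe the solution set of an equation and do not bound the success of an arbitrary attack.

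**Effective width.** Stationary ReLU networks can be simplified by merging neurons and by Carathéodory reduction, and about $n$ neurons suffice for optimality [30]. Our pruning step is a variant of this reduction. Other bounds count activation patterns [10, 18] or are specific to one dimension [24]. Our argument needs $o(n)$ neurons.

**Privacy with and without noise.** Differential privacy [11] limits reconstruction by means of secret noise [4, 9]. One can also limit leakage by subsampling neurons and rounding their weights. Neither approach says what an exact KKT point reveals. The idea that other records can play the role of noise comes from noiseless privacy [5, 7], and Aubinais et al. [1] develop it for membership inference on empirical means. We combine it with sample compression [19] and a description-length argument in the style of [12].

## 2 Preliminaries, background and notation

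**Notation and terminology.** A sample is a triple $z=(x,y,t)\in\mathbb R^d\times\{\pm1\}\times\mathbb R$, where $t$ is its *required margin*. Ordinary classification has $t=1$. Regression has $y=1$ and response $t$.

Write $\tilde x=(x,1)$ for networks with biases, and $\tilde x=x\ne0$ for networks without them. The network and its residuals are
$$\Phi(\theta;x)=\sum_{j=1}^k v_j[\langle w_j,\tilde x\rangle]_+,\qquad r_i=t_i-y_i\Phi(\theta;x_i).$$
Sample $i$ is *tight* if $r_i=0$. We assume $n\ge2$, use natural logarithms, and write $\mathbb B_R$ for the centered ball of radius $R$ in $\mathbb R^d$.

**Preliminaries.** For $C\in(0,\infty)$ and $\alpha\in[0,1)$, we consider the objective
$$\mathcal L(\theta)=\tfrac12\|\theta\|^2+C\sum_{i=1}^n\big([r_i]_+-\alpha r_i\big).\tag{1}$$
It corresponds to weight decay $\eta=1/(Cn)$. The choice $\alpha=0$ gives the hinge loss, and $\alpha=1/2$ gives half the absolute loss. By $C=\infty$ we mean the maximum-margin problem: minimize $\mathcal L(\theta)=\frac12\|\theta\|^2$ subject to $r_i\le0$ for all $i$.

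Let $\Lambda_i$ be the set of admissible multipliers of sample $i$:

| | $r_i<0$ | $r_i=0$ | $r_i>0$ |
|---|---|---|---|
| $C<\infty$ | $\{-C\alpha\}$ | $[-C\alpha,\,C(1-\alpha)]$ | $\{C(1-\alpha)\}$ |
| $C=\infty$ | $\{0\}$ | $[0,\infty)$ | $\emptyset$ |

We call $\theta$ a *KKT point* if there are $\lambda_i\in\Lambda_i$ such that, for all $j$,
$$w_j=v_j\sum_i\lambda_{ij}y_i\tilde x_i,\qquad v_j=\sum_i\lambda_iy_i[\langle w_j,\tilde x_i\rangle]_+.\tag{2}$$
Here $\lambda_{ij}=\lambda_i$ if $\langle w_j,\tilde x_i\rangle>0$, and $\lambda_{ij}=0$ if $\langle w_j,\tilde x_i\rangle<0$. At a kink, $\lambda_{ij}$ may be any element of $\operatorname{conv}(\Lambda_i\cup\{0\})$.

This definition includes all Clarke stationary points of (1). It also includes the limits of unregularized training.

**Theorem 1 ([17, 21]).** *Run gradient flow on the average logistic or exponential loss of $\Phi$. If the loss ever falls below $1/n$ times its value at margin zero, then the parameters converge in direction to a KKT point with $C=\infty$ and $t_i=1$.*

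Equation (2) implies $\|w_j\|=|v_j|$. We describe a nonzero neuron by its *direction* $u_j=w_j/\|w_j\|$, its *sign* $e_j=\operatorname{sign}v_j$, and its *mass* $a_j=v_j^2$. Then $\frac12\|\theta\|^2=\sum_ja_j$, and for such balanced neurons (2) is equivalent to
$$u_j=e_j\sum_i\lambda_{ij}y_i\tilde x_i.\tag{3}$$

## 3 Leakage from exact KKT points

**Framework.** The samples are drawn independently from a distribution $\mathcal D$, and a training procedure maps them to $\theta$. The attacker knows $\mathcal D$, the procedure, its random seed, and $\theta$. The seed is independent of the data, and we condition on it throughout. All maps are measurable.

An *attack* outputs a set $A(\theta)$ of samples. For membership inference, this is the set of samples declared to be members. For reconstruction, it is the set of samples that count as recovered, such as a union of small balls around the attacker's guesses.

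**Assumption 1 (spread margins).** Given $y$ and $\tilde x/\|\tilde x\|$, the ratio $t/\|\tilde x\|$ has a density bounded by $L$.

**Assumption 2 (bounded density).** We have $\|\tilde x\|\le R$, and $x$ has a density bounded by $D^d/\operatorname{vol}(\mathbb B_R)$.

Our bounds depend on $D$ only through $\log D$. They therefore cover any bounded distribution after a random perturbation of polynomially small size. The proofs for this section appear in Appendix A.

### 3.1 Irreducible KKT points

No guarantee can hold for all KKT points. One may replace a neuron by two parallel copies whose mass ratio spells out the training set, in the spirit of [27]. The following condition removes this freedom.

**Definition 1.** A KKT point with tight set $T$ is *irreducible* if the vectors $([\langle w_j,\tilde x_i\rangle]_+)_{i\in T}$, for $j\in[k]$, are linearly independent.

**Lemma 2 (Prune).** *Every KKT point can be made irreducible by changing masses and deleting neurons, using at most $k+n$ null-vector computations. The multipliers and the objective value are preserved, and the norm does not increase. Moreover, if $C<\infty$, every KKT point satisfies $\frac12\|\theta\|^2\le C\sum_i|t_i|$.*

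Pruning moves along segments of KKT points. Hence, if the KKT point is isolated once zero neurons are deleted and parallel ones are merged, no further pruning is needed and the function is unchanged.

### 3.2 A guarantee against every attack

The following is our main result. Here and below, $c_0$ is a universal constant.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. For $B>0$, set*
$$s=\lceil15(LBn)^{2/3}\rceil,\qquad H=c_0\,sd\log(nD).$$
*Suppose that training returns an irreducible KKT point with $\frac12\|\theta\|^2\le B$, except with probability $\delta_0$. Put $\delta=\delta_0+2^{1-s}$. Then every attack satisfies the following.*

1. *(Membership.) For a uniformly random index $i$ and a fresh sample $z\sim\mathcal D$,*
$$\Pr[z_i\in A(\theta)]-\Pr[z\in A(\theta)]\le3\sqrt{H/n}+\delta.$$
2. *(Reconstruction.) Suppose that $n\mathcal D(A(\theta))\le q$ for every $\theta$, where $q\in(0,1)$. With probability at least $1-\delta$, the number of training samples in $A(\theta)$ is at most*
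$$(d+2)s+\frac{H+1}{\log(1/q)}.$$

*If $C=\infty$, Assumption 2 is unnecessary, $D$ may be replaced by $1$, and $(d+2)s$ may be replaced by $s$.*

The hypothesis of item 2 only says that the guesses would be unlikely to hit an independent training set. Without such a condition, the attacker could output the whole space.

We derive Theorem 3 from a statement that allows a stronger attacker, who may have a separate prior for each sample and may know some samples outright.

**Theorem 4 (Masking).** *Let $z_i\sim\mathcal D_i$ be independent, with each $\mathcal D_i$ satisfying Assumption 2. Fix $J\subseteq[n]$, an integer $1\le s\le n$, and $h>0$, and put $H=c_0sd\log(nD)$. Given $\theta$ and $(z_i)_{i\notin J}$, let the attacker output sets $A_i$ for $i\in J$. Define*
$$N=|\{i\in J:z_i\in A_i\}|,\qquad N_0=\sum_{i\in J}\mathcal D_i(A_i).$$
*With probability at least $1-2^{-s}$, if $\theta$ is an irreducible KKT point with at most $s$ tight samples, then*
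$$N\le(d+2)s+\frac{H+(e^h-1)N_0}{h}.\tag{4}$$
*For $C=\infty$, the same simplifications as in Theorem 3 apply.*

In particular, the membership advantage on $J$ stays small whenever $|J|\gg H$. The attacker may know all but a vanishing fraction of the training set.

The proof develops two ideas from [23]. Their merge lemma combines two samples that share an activation pattern. We merge samples with *different* patterns, by expressing all patterns in a well-chosen basis of at most $k$ pivot samples. Apart from a few exceptional samples and a short discrete description, the weights then depend on the data only through the merged points. Each merged point is a sum of other samples, shifted by one pivot. The training set thus supplies its own secret shift.

It remains to control the number of tight samples. A volume estimate suffices.

**Lemma 5.** *Under Assumption 1, let $s=\lceil15(LBn)^{2/3}\rceil$. With probability at least $1-2^{-s}$, every network of every width with $\frac12\|\theta\|^2\le B$ has fewer than $s$ tight samples.*

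### 3.3 Weight decay, and a defense with no secrets

With weight decay, Lemma 2 provides the norm bound.

**Corollary 6.** *Fix $\eta,R,L_0>0$, let $C=1/(\eta n)$, and suppose that Assumption 2 holds with $D=n^{O(1)}$. Train a network of any width to any KKT point, and prune it. Consider any of the following settings.*

- *(a) Hinge loss without biases: $t=1$ and $\alpha=0$. Given the label and the direction of $x$, the norm $\|x\|$ has a density at most $L_0$.*
- *(b) Absolute-loss regression with biases: $y=1$, $\alpha=1/2$ and $|t|\le1$. Given $x$, the response $t$ has a density at most $L_0$.*
- *(c) Classification with biases and any label distribution: $\alpha=0$. The margins $t_i$ are drawn independently from the standard logistic distribution and are published. Attacks output sets of pairs $(x,y)$.*

*Then every membership test has advantage $O(n^{-1/6}\sqrt{d\log n})$. With probability $1-e^{-\Omega(n^{2/3})}$, an attack with $n\mathcal D(A(\theta))\le1/2$ recovers $O(dn^{2/3}\log n)$ samples.*

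Settings (a) and (b) use standard objectives. In (a), every misclassified sample has the maximal multiplier $C$. In (b), all but $O(n^{2/3})$ samples have $|\lambda_i|=C/2$. These samples are protected although they enter the equations that the attack of [8, 15] inverts.

The weight decay may also tend to zero. Theorem 3 gives vanishing leakage as long as $\eta\gg(d\log n)^{3/2}/\sqrt n$.

Setting (c) is our defense. It uses the classical representation of a smooth convex loss as a mixture of hinges, which also underlies perturbed optimizers [6]. Its cost has the same order as the usual bound on the sampling error.

**Proposition 7.** *Let $\ell(u)=\log(1+e^{-u})$, and let the $t_i$ be independent standard logistic variables. Then $\mathbb E[t_i-u]_+=\ell(u)$. For any fixed labeled inputs with $\|\tilde x_i\|\le R$,*
$$\mathbb E\sup_{\frac12\|\theta\|^2\le B}\left|\frac1n\sum_i\Big([r_i]_+-\ell\big(y_i\Phi(\theta;x_i)\big)\Big)-\Delta\right|\le\frac{8BR}{\sqrt n},$$
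*where $\Delta=\frac1n\sum_i[t_i]_+-\log2$ does not depend on $\theta$.*

## 4 When KKT points do leak

With biases and a common margin $t=1$, Assumption 1 fails. We show that the conclusion can fail as well. Consider the following attack, which reads only the weights.

1. Let the rows of $U$ be the directions $u_j$ of the neurons with positive sign.
2. Form the matrix $S_{jj'}=\mathbf 1[\langle u_j,u_{j'}\rangle>0]$.
3. Divide each row of $S^{-1}U$ by its last coordinate, and output its first $d$ coordinates.

**Theorem 8.** *For all large $n$, and for each case below, there is a distribution of $(x,y)$ that satisfies Assumption 2 with $d=O(\log n)$, $R=O(\log^2n)$ and $D=n^{O(1)}$, and has the following property. With probability $1-o(1)$, the maximum-margin problem with biases has an irreducible KKT point with $\frac12\|\theta\|^2\le4$. This point is a local minimum, and on it the attack outputs $M$ distinct training inputs exactly, where:*

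- *(a) $M\ge n/(32\log n)$ if $t=1$;*
- *(b) $M\ge n^{2/3}/(4\log^4n)$ if $t$ is uniform on $[1,2]$ and independent of $(x,y)$.*

The proof appears in Appendix B. Part (a) is in the setting of [23], and their splitting lemma gives this network infinitely many KKT sets. Non-uniqueness and a small norm therefore do not suffice for privacy. In part (b), Assumption 1 holds with $L=R$, so the exponent $2/3$ in the reconstruction bound of Theorem 3 cannot be improved.

## 5 Summary and discussion

When margins are spread out, an irreducible KKT point of moderate norm reveals little about almost all of its training samples. Neither greater width, exact weights, nor a perfect prior changes this. The condition holds for some standard objectives, and it can otherwise be enforced publicly.

Our results have several limitations. For $C<\infty$, the bounds are informative when $n\gg d^3L^2B^2$, up to logarithms, so they do not cover the small-sample experiments of [8, 15]. They are distributional guarantees, and they allow a vanishing fraction of samples to be exposed. They concern exact stationarity and two layers. Theorem 8 uses clusters of polynomially small radius, and we do not show that gradient flow reaches its local minima.

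Natural next questions are whether the factor $d$ in the reconstruction bound can be removed, and whether a similar guarantee holds for deep networks or for smooth losses with weight decay.

## A Proofs for Section 3

### A.1 Proofs of Lemma 2 and Lemma 5

**Proof of Lemma 2.** By (2), $\frac12\|\theta\|^2=\sum_jv_j^2=\sum_i\lambda_iy_i\Phi(\theta;x_i)$. The loss term of sample $i$ equals $\lambda_ir_i$. Hence $\mathcal L(\theta)=\sum_i\lambda_it_i$. Since the loss is nonnegative and $|\lambda_i|\le C$, the norm bound follows.

Delete all zero neurons. If the point is not irreducible, there is $\xi\ne0$ with
$$\sum_j\xi_je_j[\langle u_j,\tilde x_i\rangle]_+=0\quad\text{for all }i\in T.$$
Choose its sign so that $\sum_j\xi_j\le0$. Then some $\xi_j$ is negative. Replace the masses by $a+\tau\xi$, increasing $\tau$ from zero until a mass vanishes or a new sample becomes tight.

Along this segment, tight samples stay tight and no residual crosses zero. Equation (3) does not involve the masses, so the same multipliers remain valid. The objective therefore stays equal to $\sum_i\lambda_it_i$, and the norm does not increase. Each step deletes a neuron or enlarges $T$, so there are at most $k+n$ steps. ∎

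**Proof of Lemma 5.** Condition on the labels and on the directions $\hat x_i=\tilde x_i/\|\tilde x_i\|$. Fix $I\subseteq[n]$ of size $s$, and let
$$\mathcal K=B\operatorname{conv}\big\{\pm(y_i[\langle u,\hat x_i\rangle]_+)_{i\in I}:\|u\|\le1\big\}\subset\mathbb R^s.$$
We have $\sum_j|v_j|\|w_j\|\le\frac12\|\theta\|^2$. So if some admissible network makes all of $I$ tight, then $(t_i/\|\tilde x_i\|)_{i\in I}\in\mathcal K$. This has probability at most $L^s\operatorname{vol}(\mathcal K)$.

Let $g$ be a standard Gaussian vector in $\mathbb R^s$. By symmetry and the Sudakov–Fernique inequality, as in the usual complexity bound for these networks [3],
$$\mathbb E\sup_{f\in\mathcal K}\langle g,f\rangle\le2B\,\mathbb E\sup_{\|u\|\le1}\sum_ig_i[\langle u,\hat x_i\rangle]_+\le2B\,\mathbb E\Big\|\sum_ig_i\hat x_i\Big\|\le2B\sqrt s.$$
Let $V_s$ be the volume of the unit ball in $\mathbb R^s$. Urysohn's inequality states that
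$$(\operatorname{vol}(\mathcal K)/V_s)^{1/s}\le\mathbb E\sup_{f\in\mathcal K}\langle g,f\rangle\,/\,\mathbb E\|g\|.$$
Since $V_s^{1/s}\le\sqrt{2\pi e/s}$ and $\mathbb E\|g\|\ge\sqrt{2s/\pi}$, we obtain $\operatorname{vol}(\mathcal K)^{1/s}\le2\pi\sqrt e\,B/\sqrt s$. There are at most $(en/s)^s$ choices of $I$. The failure probability is therefore at most $(29LBn/s^{3/2})^s\le2^{-s}$. ∎

### A.2 Proof of Theorem 4

Let $p\le d+1$ be the dimension of $\tilde x$, and put $\beta_j=a_ju_j$. Then $\Phi(\theta;x)=\sum_je_j[\langle\beta_j,\tilde x\rangle]_+$. Define
$$\sigma_{ij}=\mathbf 1[\langle\beta_j,\tilde x_i\rangle>0],\qquad o_i=\mathbf 1[r_i>0].$$
We call these bits the *configuration* of the samples. For a non-tight sample, $o_i$ determines $\lambda_i$.

We begin with two auxiliary lemmas. The first counts configurations, and the second identifies data that determine an irreducible KKT point.

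**Lemma 9.** *Let $k\le s\le n$, and fix the signs $e_j$.*

1. *On a fixed set of at most $n$ samples, at most $Q=(n+1)^{2sp+1}$ configurations occur as $\beta$ varies.*
2. *Let $k'\le k$. As both $\beta$ and $k'$ inputs vary, at most $(44n)^{2sp}$ matrices $(\sigma_{ij})\in\{0,1\}^{k'\times k}$ occur.*

*Proof.* By Sauer's lemma, homogeneous open halfspaces in $\mathbb R^p$ induce at most $(n+1)^p$ subsets of $n$ points. This gives at most $(n+1)^{kp}$ matrices $\sigma$. Given $\sigma$, each residual is affine in $\beta\in\mathbb R^{kp}$, so there are at most $(n+1)^{kp+1}$ vectors $o$. This proves item 1.

For item 2, we use Warren's theorem in the form given in [13]: if $m_1\ge m_2$, then $m_1$ quadratic polynomials in $m_2$ variables have at most $(16e\,m_1/m_2)^{m_2}$ sign vectors, zeros included. Apply it with $m_1=kk'$ and $m_2=(k+k')p$. If $m_1<m_2$, the trivial bound $2^{m_1}$ suffices. ∎

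**Lemma 10.** *Fix signs $e_j$, samples $(z_i)_{i\in T}$, bits $(\sigma_{ij})_{i\in T}$, orthogonal projections $P_j$, and vectors $g_j$. There is at most one tuple $(a_j,u_j)_{j\le k}$, with $a_j>0$ and $\|u_j\|=1$, for which the vectors $(\sigma_{ij}\langle u_j,\tilde x_i\rangle)_{i\in T}$ are linearly independent and, for some $\lambda\in\mathbb R^T$,*
$$u_j=e_jP_j\Big(g_j+\sum_{i\in T}\lambda_iy_i\sigma_{ij}\tilde x_i\Big)\quad(j\le k),\qquad\sum_je_jy_i\sigma_{ij}\langle a_ju_j,\tilde x_i\rangle=t_i\quad(i\in T).\tag{5}$$

*Proof.* Take two solutions. Both $u_j$ and $u_j'$ lie in the range of $P_j$, so
$$\sum_j(a_j+a_j')\big(1-\langle u_j,u_j'\rangle\big)=\sum_j\langle u_j-u_j',\,a_ju_j-a_j'u_j'\rangle=\sum_{i\in T}(\lambda_i-\lambda_i')(t_i-t_i)=0.$$
Each term on the left is nonnegative, so $u_j=u_j'$ for all $j$. The second equation in (5) and linear independence then give $a=a'$. ∎

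**Proof of Theorem 4.** Suppose that $\theta$ is an irreducible KKT point with $|T|\le s$. Linear independence gives $k\le s$. All choices below use a fixed tie-breaking rule.

*Step 1: removing the kinks.* For each neuron $j$, consider the vectors $\tilde x_i$ with $\langle u_j,\tilde x_i\rangle=0$ and $\Lambda_i\ne\{0\}$. Let $K_j$ index a basis of their span, chosen from among them. Then $|K_j|\le p-1\le d$. Let $P_j$ project onto the orthogonal complement of this span, so that $P_ju_j=u_j$.

For $i\notin T$, define
$$f_i=\lambda_iy_i(\sigma_{i1},\dots,\sigma_{ik})\in\mathbb R^k,\qquad\text{and let}\qquad g_j=\sum_{i\notin T}f_{ij}\tilde x_i.$$
Applying $P_j$ to (3) removes every term that comes from a kink. Hence $\theta$ satisfies (5).

*Step 2: merging.* Let $E=T\cup\bigcup_jK_j\cup([n]\setminus J)$. Among the vectors $f_i$ with $i\notin E$, choose a basis $(f_l)_{l\in I}$ of their span that has maximal volume, that is, a barycentric spanner [2]. Then $|I|\le k$. By Cramer's rule,
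$$f_i=\sum_{l\in I}\gamma_{il}f_l\quad\text{with }|\gamma_{il}|\le1\qquad(i\notin E).$$
Put $F=[n]\setminus(E\cup I)$, which is a subset of $J$. Define the merged points
$$\zeta_l=x_l+\sum_{i\in F}\gamma_{il}x_i\in\mathbb B_{nR}\qquad(l\in I).\tag{6}$$
The first $d$ coordinates of $g_j$ are then
$$\sum_{i\in E\setminus T}f_{ij}x_i+\sum_{l\in I}f_{lj}\zeta_l.\tag{7}$$
Note also that $|J\setminus F|\le s+sd+s=(d+2)s$.

*Step 3: a short description.* Let the *description* $\pi$ consist of:

- the number $k$, the signs $e_j$, and the index sets $T,K_1,\dots,K_k,I$;
- the position of the configuration on $E$ in the lexicographic list of configurations that can occur on $z_E$;
- the vectors $f_l$ for $l\in I$;
- the last coordinate of each $g_j$, if the network has biases.

The first item has $\exp(O(sd\log n))$ possible values. The second is an integer in $[Q]$. The third is specified by a matrix counted in item 2 of Lemma 9, together with the two bits $y_l,o_l$ for each $l\in I$. Each number in the fourth has the form $C(m_1-\alpha m_2)$ with integers $|m_1|,|m_2|\le n$, and is zero if $C=\infty$. Thus $\pi$ belongs to a set $\Pi$ that does not depend on the data, and $\log|\Pi|=O(sd\log n)$.

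By (7), the triple $(\pi,z_E,\zeta)$ determines all the data of Lemma 10. Hence
$$\theta=\operatorname{Dec}_\pi(z_E,\zeta),$$
where $\operatorname{Dec}_\pi$ returns the network given by that lemma if one exists, and the zero network otherwise. This map is semialgebraic, and hence measurable.

*Step 4: merged points held fixed.* Fix $\pi\in\Pi$. This fixes $E$, $I$ and $F$. For an arbitrary $\zeta\in\mathbb B_{nR}^I$, run the attack on $\operatorname{Dec}_\pi(z_E,\zeta)$, and define
$$W(z_E,z_F,\zeta)=\sum_{i\in F}\Big(h\,\mathbf 1[z_i\in A_i]-(e^h-1)\mathcal D_i(A_i)\Big).$$
The samples known to the attacker lie in $E$, so the sets $A_i$ depend only on $(z_E,\zeta)$. Independence and the inequality $1+u\le e^u$ give $\mathbb E_{z_F}e^W\le1$. Therefore
$$\Pr_{z_F}[W>H]\le e^{-H}\quad\text{for every }(z_E,\zeta).\tag{8}$$

*Step 5: the pivots mask the other samples.* Now condition on $z_E$ and $z_F$. On the event that the description is $\pi$, equation (6) reads $\zeta=x_I+b$. The shift $b$ is determined by $\pi$, $z_F$ and the configuration on $F$. By Lemma 9, it belongs to a set of at most $Q$ vectors that does not depend on $z_I$.

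By Assumption 2 and independence, $x_I$ has conditional density at most $(D^d/\operatorname{vol}\mathbb B_R)^{|I|}$. A union bound over the shifts gives
$$\Pr[\text{the description is }\pi,\ W>H\mid z_E,z_F]\le Q\left(\frac{D^d}{\operatorname{vol}\mathbb B_R}\right)^{|I|}\operatorname{vol}\{\zeta\in\mathbb B_{nR}^I:W(z_E,z_F,\zeta)>H\}.$$
Take expectations, and apply Fubini's theorem and (8). Since $D\ge1$, the result is at most $Q(nD)^{sd}e^{-H}$. Summing over $\pi$ gives
$$|\Pi|\,Q\,(nD)^{sd}e^{-H}\le2^{-s}$$
when $c_0$ is large enough. Outside this event we have $W\le H$, which together with $|J\setminus F|\le(d+2)s$ implies (4).

Finally, suppose that $C=\infty$. Then every $f_i$ is zero, so $I=\emptyset$ and no density is used. Moreover $K_j\subseteq T$, so $|J\setminus F|\le s$. ∎

### A.3 Proofs of Theorem 3, Corollary 6 and Proposition 7

**Proof of Theorem 3.** Enlarging $c_0$ if necessary, we have $(d+2)s\le H$. We may assume $s\le n$, since otherwise both claims are trivial. Apply Lemma 5, and apply Theorem 4 with $J=[n]$ and $A_i=A(\theta)$. For any fixed $h$, inequality (4) then holds with probability at least $1-\delta$, with $N_0=n\mathcal D(A(\theta))$.

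Item 2 follows by taking $h=\log(1/q)$.

For item 1, assume $H\le n$ and take $h=\sqrt{H/n}$. Since $e^h-1\le h+h^2$, inequality (4) gives
$$\frac{N-N_0}{n}\le\frac Hn+\frac{H}{nh}+h\le3\sqrt{H/n}.$$
The left side is always at most $1$, and its expectation is the advantage. ∎

**Proof of Corollary 6.** By a change of variables, Assumption 1 holds with $L=L_0R^2$ in (a), $L=L_0R$ in (b), and $L=R/4$ in (c).

Lemma 2 gives $B=1/\eta$ in (a) and (b), so Theorem 3 applies directly.

In (c), we have $\mathbb E|t_i|=2\log2<2$, so a Chernoff bound gives $B=2/\eta$ with $\delta_0=e^{-\Omega(n)}$. To account for the published margins, apply Theorem 4 conditionally on $t_1,\dots,t_n$. The samples remain independent, and the law of each $(x_i,y_i)$ is unchanged. The proof of Theorem 3 then goes through as written. ∎

**Proof of Proposition 7.** We have $\mathbb E[t-u]_+=\int_u^\infty(1+e^v)^{-1}dv=\ell(u)$.

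The functions $\varphi_i(u)=[t_i-y_iu]_+-[t_i]_+$ are $1$-Lipschitz and vanish at zero. The expression inside the absolute value is the centered average of the $\varphi_i(\Phi(\theta;x_i))$. Let $\epsilon_i$ be independent random signs. Symmetrization and two applications of the Ledoux–Talagrand contraction inequality, each costing a factor $2$, bound the expected supremum by
$$\frac{4B}{n}\,\mathbb E\sup_{\|u\|\le1}\Big|\sum_i\epsilon_i[\langle u,\tilde x_i\rangle]_+\Big|\le\frac{8B}{n}\,\mathbb E\Big\|\sum_i\epsilon_i\tilde x_i\Big\|\le\frac{8BR}{\sqrt n}.\qquad∎$$

## B Proofs for Section 4

Let $m=2\nu+1\ge5$, let $G=\{c\in\{\pm1\}^m:\prod_lc_l=1\}$, and put $M=|G|=4^\nu$ and $\hat c=c/\sqrt m$. Define symmetric matrices indexed by $G$:
$$S_{jc}=\mathbf 1[\langle j,c\rangle>0],\qquad\Psi_{jc}=[\langle\hat j,\hat c\rangle]_+.$$
Each has constant row sums, which we denote by $M\phi$ and $M\psi$ respectively.

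**Lemma 11.** *Both matrices are invertible, and*
$$\|\Psi^{-1}\|\le\frac{2m^3}{\sqrt M},\qquad\|\Psi^{-1}S\|\le m^2,\qquad\frac1{2m}\le\psi\le\frac14,\qquad\sum_cS_{jc}\hat c=M\psi\hat j.$$

*Proof.* The Fourier coefficients of majority vanish at even levels. At level $2i+1$ they equal [22, Theorem 5.19]
$$\omega_{2i+1}=(-1)^i\,\omega_1\binom\nu i\Big/\binom{2\nu}{2i},\qquad\omega_1=4^{-\nu}\binom{2\nu}\nu\in\Big[\frac1m,\frac12\Big].$$
This formula gives $|\omega_q|=|\omega_{m+1-q}|\le\frac12$ and $(m-1-q)\omega_{q+2}=-q\omega_q$. Vandermonde's identity and log-concavity give $\binom{2\nu}{2i}\le m\binom\nu i^2$. Hence $|\omega_q|\ge1/(m^2\sqrt M)$.

The function $|\sum_lc_l|$ is majority multiplied by $\sum_lc_l$. Its coefficient at level $0$ is therefore $m\omega_1$. At an even level $q\ge2$, its coefficient is $q\omega_{q-1}+(m-q)\omega_{q+1}=\omega_{q-1}$.

Both matrices are convolutions on the group $G$, whose characters are indexed by the sets $Z\subseteq[m]$ of even size. Convolution on $G$ with a function $f$ on the cube has eigenvalue $M(\hat f(Z)+\hat f(Z^c))$. With $q=|Z|$, the eigenvalues are:

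| | $q=0$ | $2\le q\le m-3$ | $q=m-1$ |
|---|---|---|---|
| $2m\Psi/M$ | $m\omega_1$ | $\omega_{q-1}$ | $1+\omega_{m-2}$ |
| $2S/M$ | $1+\omega_m$ | $\omega_{m-q}$ | $\omega_1$ |

In the middle column, $|\omega_{m-q}/\omega_{q-1}|=(q-1)/(m-q)\le m$. Invertibility and the three inequalities follow from the table.

Finally, $\sum_cS_{jc}\hat c$ is parallel to $\hat j$, by translation and permutation symmetry. Its inner product with $\hat j$ is $M\psi$. ∎

**Proof of Theorem 8.** Choose $M$ to be the largest power of $4$ that is at most $n/(8\log n)$ in case (a), and at most $n^{2/3}/\log^4n$ in case (b). Then $m=\Theta(\log n)$.

*Step 1: the distribution.* Let $d=m+1$ and $\rho=n^{-c_1}$, where $c_1$ is a large constant. The exponents written as $O(1)$ in Steps 2–5 do not depend on $c_1$. Define centers
$$\mu_c=(m^2\hat c,-2)\quad(c\in G),\qquad\mu_0=(0,\dots,0,1).$$
With probability $1/2$, the label is $-1$ and $x$ is uniform in the ball of radius $\rho$ around $\mu_0$. Otherwise the label is $+1$ and $x$ is uniform in the ball of radius $\rho$ around a uniformly random $\mu_c$. Assumption 2 holds with $R=2m^2$ and $D=R/\rho$.

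Since $\langle\tilde\mu_c,\tilde\mu_0\rangle=-1$, a nonnegative combination of augmented inputs from one class is inactive on the other class. We may therefore treat the classes separately.

For the negative class, use one neuron of sign $-1$. Let its vector $\beta_0$ minimize $\|\beta\|$ subject to $\langle\beta,\tilde x_i\rangle\ge t_i$ on that class. The optimality conditions give (3), and at least one negative sample is tight. The mass is less than $3$, because $2\tilde\mu_0$ is feasible.

*Step 2: directions for the centers.* For $j\in G$, let $u_j^0=\lambda^0\sum_cS_{jc}\tilde\mu_c$. By Lemma 11,
$$u_j^0=\lambda^0M(m^2\psi\hat j,\,-2\phi,\,\phi).$$
A single $\lambda^0>0$ makes all these vectors unit vectors. Direct computation gives
$$\langle u_j^0,\tilde\mu_c\rangle=\kappa\big(\langle\hat j,\hat c\rangle+b\big),\qquad\langle u_j^0,u_c^0\rangle=\frac{\langle\hat j,\hat c\rangle+b'}{1+b'},\tag{9}$$
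where
$$b=\frac{5\phi}{m^4\psi}\le\frac{10}{m^3},\qquad b'=\frac{5\phi^2}{m^4\psi^2}\le\frac{20}{m^2},\qquad\kappa=\lambda^0Mm^4\psi=\frac{m^2}{\sqrt{1+b'}}.$$
Since $m$ is odd, $|\langle\hat j,\hat c\rangle|\ge1/m$. For large $m$, both inner products in (9) thus have the sign prescribed by $S_{jc}$, and absolute value at least $1/(4m)$.

The matrix of activations is therefore $\Gamma=\kappa(\Psi+bS)$. Its row sums are equal and lie in $[\kappa M/(2m),\kappa M]$. Lemma 11 gives $\|\Gamma^{-1}\|\le4m^3/(\kappa\sqrt M)$.

*Step 3: masses for the centers.* With probability $1-o(1)$, all clusters are nonempty. Let $\tau_c$ be the largest required margin in cluster $c$, and put $a^0=\Gamma^{-1}\tau$. We claim that, with probability $1-o(1)$,
$$\frac1{2\kappa M}\le a_j^0\le\frac{5m}{\kappa M}\quad\text{for all }j.\tag{10}$$
In case (a) this follows from the row sums.

In case (b), put $\varepsilon=8M\log n/n$. Each $\tau_c$ is at least $2-\varepsilon$, except with probability $n^{-4}$. Let $\tau_c'=\max(\tau_c,2-\varepsilon)$, with value $2-\varepsilon$ for an empty cluster. If the sample size is replaced by a Poisson variable of mean $n$, the $\tau_c'$ become i.i.d., with some mean $\bar\tau\in[1,2]$. Hoeffding's inequality then gives
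$$\|\Gamma^{-1}(\tau'-\bar\tau\mathbf 1)\|_\infty\le\varepsilon\|\Gamma^{-1}\|\sqrt{2\log n}=o\big(1/(\kappa M)\big),$$
except with probability $2Mn^{-4}$. Conditioning on the sample size being $n$ multiplies this probability by at most $e\sqrt n$. This proves (10).

In particular, $\sum_ja_j^0=O(1/m)$, and both $a_j^0$ and $\lambda^0$ are at least $n^{-2}$.

*Step 4: choosing the tight samples.* Let $\Phi^0$ be the network with positive neurons $(a_j^0,u_j^0)$. It is $1$-Lipschitz, and it is affine on each cluster. Let $i(c)$ minimize $\Phi^0(x_i)-t_i$ over cluster $c$. We claim that, with probability $1-o(1)$, we have $t_{i(c)}=\tau_c$ for all $c$, and every other sample of the cluster exceeds this minimum by at least $\rho n^{-3}$.

In case (b), this holds because, with probability $1-O(1/n)$, all margins differ by at least $n^{-3}\gg\rho$.

In case (a), the masses are equal. By Lemma 11, the gradient of $\Phi^0$ on a cluster then has norm at least $\psi/m^2\ge1/(2m^3)$. Within a cluster, $\Phi^0(x_i)$ thus has density at most $2m^3d/\rho$. A union bound over pairs of samples proves the claim.

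*Step 5: passing to the actual samples.* For unknowns $(\lambda,a)\in\mathbb R^G\times\mathbb R^G$, put $u_j=\sum_cS_{jc}\lambda_c\tilde x_{i(c)}$. Consider the polynomial system
$$\tfrac12(\|u_j\|^2-1)=0\quad(j\in G),\qquad\sum_jS_{jc}a_j\langle u_j,\tilde x_{i(c)}\rangle-\tau_c=0\quad(c\in G).\tag{11}$$
If each $x_{i(c)}$ is replaced by $\mu_c$, then $(\lambda^0\mathbf 1,a^0)$ is a solution. The Jacobian there is block triangular, with both diagonal blocks equal to $\Gamma$. In a unit neighborhood, all first and second derivatives, in the unknowns and in the inputs, have size $n^{O(1)}$. Hence, for the actual inputs and large $c_1$, the Jacobian at this point has an inverse of norm $n^{O(1)}$, and the error in (11) is $n^{O(1)}\rho$.

We use the following form of the inverse function theorem. Suppose that $Y\ge1$ bounds the norm of the inverse Jacobian at a point, and also the Lipschitz constant of the Jacobian on the unit ball around it. If the error at the point is $\epsilon\le1/(4Y^3)$, then there is a zero within distance $2Y\epsilon$. Indeed, the Newton map with the Jacobian frozen at that point is a contraction of the ball of this radius.

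So (11) has a solution within $n^{O(1)}\rho$ of $(\lambda^0\mathbf 1,a^0)$. For large $c_1$, its masses and multipliers are positive, the signs in (9) persist for all samples and neurons, and the activation matrix on the samples $i(c)$ is invertible.

The gradient of the network on each cluster has changed by $n^{O(1)}\rho$, and the cluster has diameter $2\rho$. Since $i(c)$ is tight, every other sample in its cluster satisfies
$$\Phi(\theta;x_i)-t_i\ge\rho n^{-3}-n^{O(1)}\rho^2>0.$$
Together with the negative neuron, we obtain an irreducible KKT point with $\frac12\|\theta\|^2\le4$.

*Step 6: local optimality and the attack.* No sample lies on a kink. Near $\theta$, the constraints are therefore linear in the vectors $\beta_j=|v_j|w_j$. Also $\frac12\|\theta\|^2\ge\sum_j\|\beta_j\|$, with equality at our point. Equation (3) is the optimality condition for minimizing this convex function under those linear constraints. Hence $\theta$ is a local minimum.

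Finally, the signs of $\langle u_j,u_{j'}\rangle$ reproduce $S$, so the attack computes the correct matrix. The rows of $S^{-1}U$ are $\lambda_c(x_{i(c)},1)$. Dividing by the last coordinate returns the $M$ training inputs $x_{i(c)}$. ∎
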